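\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}
\newcommand{\T}{\mathscr{T}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\naf}{\mathit{not}\ }
\begin{document}

\title{Foundedness and the Convergence of Nonmonotonic Iteration with Conflicting Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unified answer set programming settles a conflict between the evidence for and against an atom by keeping the narrower interval, which makes its iteration discontinuous. Ground programs with any number of such conflicts are analysed here, under a gain condition that makes every branch of the iteration a contraction. If every conflict has a founded derivation on at least one side, then outside a closed set of weights of codimension at least one the iteration is governed by a finite graph. For these weights this gives a necessary and sufficient condition for convergence, and a decision procedure when they are rational. Without foundedness, the iteration can simulate any counter machine, simultaneously for all weights whose upper endpoints exceed a prescribed positive bound. The positive result comes from a theorem on analytic families of piecewise contractions in any dimension, which assumes no transversality, injectivity or entropy bound. Up to codimension one, the only obstruction to stable periodic behaviour is a tie that holds identically in the parameter. Away from such ties, transients and periods locally obey a power-law tail bound.
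\end{abstract}

\section{Introduction:}

Answer set programming \cite{GL} describes a problem by rules and takes their stable solutions as the answers. Unified Answer Set Programming (UnASP), due to Paul, Ray and Saha \cite{PRS}, extends it to vague and uncertain knowledge by giving each atom a sub-interval of $[0,1]$. Its distinctive connective is the knowledge aggregation operator $\otimes_k$, which compares the evidence for an atom with the evidence against it and keeps the more certain one. Answer sets are sought by a \emph{nonmonotonic iteration} (NMI). Sufficient conditions for convergence are given in \cite{PRS}, but in the presence of $\otimes_k$ the theorem proved there covers only a simple cycle with one aggregation, one input of which is constant. That paper ends by asking for necessary conditions, and whether the graph of a program can explain convergence in other cases.

Other fuzzy answer set frameworks are handled by translation to a solver \cite{JSVD,AP} or by fixpoint theory on lattices \cite{KHS}. Neither approach describes the orbits of NMI. Even when all weights are small, $\otimes_k$ makes the iteration function discontinuous, so that it is only a \emph{piecewise} contraction.

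Piecewise contractions can have positive entropy \cite{KR1}, but typical ones are expected to be asymptotically periodic. Bruin and Deane \cite{BD} proved this for a class of planar maps. Nogueira, Pires and Rosales \cite{NPR} proved it on the interval for almost all positions of the discontinuities, and Gaiv\~ao \cite{G} showed, for injective branches, that the exceptional shifts of the discontinuities have Hausdorff dimension zero. In higher dimension, topological genericity is known under injectivity assumptions \cite{CB,JL}. The closest work is that of Gaiv\~ao and Pires \cite{GP}. They give criteria for almost every member of a family of locally bi-Lipschitz piecewise contractions to be asymptotically periodic. The criteria take an entropy bound and a transversality-type estimate as hypotheses, and are verified for affine maps on generic polyhedral partitions.

These results do not apply to logic programs. The branches of NMI are nonlinear and usually not injective. Moreover, a weight moves the branches and the switching surfaces together, and the two effects may cancel to first order.

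The results obtained here are the following.

$\bullet$ In an analytic family of piecewise contractions with $m$ parameters, the parameters that have no \emph{persistent} tie and yet fail to be stably periodic form a set of packing dimension at most $m-1$. On a compact set of parameters without persistent ties, those with a transient or period longer than $t$ have volume $O(t^{-c})$ for some $c>0$ (Theorem 2).

$\bullet$ A syntactic condition, \emph{foundedness}, excludes persistent ties for all weights satisfying a gain condition. For a founded program and almost all such weights, NMI converges from every start exactly when all cycles of a finite graph are loops. The graph is computable for rational weights outside the exceptional set (Theorem 3).

$\bullet$ Foundedness cannot be dropped. There are programs satisfying the gain condition whose iteration converges exactly when a given counter machine halts, for every choice of weights with upper endpoints above a prescribed positive bound (Theorem 4). So no computable condition on the graph and the weights characterizes convergence for all programs.

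Several ideas are borrowed. Covering exceptional parameters by counting itineraries follows \cite{G,GP}, and bounding that count by the number of simultaneous ties is the multiplicity method of \cite{KR2}. Hochman \cite{H} replaced transversality by non-identical vanishing for analytic families of self-similar sets. The use of a Noetherian property together with recurrence comes from work on the dynamical Mordell--Lang problem \cite{BGT,Pe}. The main new step is Lemma 4, which carries that idea over to arbitrary sequences of branches and makes it quantitative and uniform in the parameter. Simulations of machines by piecewise affine maps with exact coefficients are classical \cite{KCG,BBKPT}. A unit of scale that moves along the orbit, as in Theorem 4, is used for polynomial maps in \cite{Pos}.

Section 2 recalls the language and defines foundedness. Section 3 describes the iteration as a family of piecewise contractions. Section 4 contains the conditions for convergence, and Section 5 gives two applications. All proofs are collected in the Appendix.

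\section{Syntax and Semantics}

\subsection{Logical Operators}

Let $\T=\{[x_1,x_2]:0\le x_1\le x_2\le1\}$, and let $\wid(x)=x_2-x_1$ be the width of $x$. The operators of \cite{PRS} are
\begin{align*}
x\wedge y&=[x_1y_1,\ x_2y_2], & \neg x&=[1-x_2,\ 1-x_1],\\
x\vee y&=\neg(\neg x\wedge\neg y), & \naf x&=[1-x_1,\ 1-x_1].
\end{align*}
The aggregate $x\otimes_k y$ is the narrower of $x$ and $y$. Equal widths are called a \textbf{tie}. In \cite{PRS}, a tie between equal intervals returns that interval, and any other tie signals inconsistency.

\subsection{Programs and their transformation}

A literal $l$ is an atom or its classical negation, and $\bar l$ is its complement. A \textbf{program} $P$ is a finite list of ground rules
\[
r:\quad l\stackrel{\alpha_r}{\longleftarrow} b_1,\dots,b_q .
\]
Each $b_i$ is a literal, a naf-literal $\naf l'$, or a constant from $\T$ with rational endpoints. Repetitions are allowed. The body is the conjunction of the $b_i$, and an empty body has value $[1,1]$. The weights $\alpha_r=[\alpha_{r,1},\alpha_{r,2}]$ are treated as parameters. They form a point $\lambda$ of
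\[
W=\{\lambda: 0<\alpha_{r,1}<\alpha_{r,2}<1\text{ for all }r\}\subset\mathbb R^m,
\]
where $m$ is twice the number of rules.

Let $J_l$ be the disjunction of $\alpha_r\wedge\mathrm{body}(r)$ over the rules with head $l$. An atom $a$ is \textbf{contested} if both $a$ and $\neg a$ head rules. The transformed program has one equation for each atom:
\begin{equation}\label{eq:tr}
a=\begin{cases}
J_a\otimes_k\neg J_{\neg a}&\text{if $a$ is contested},\\
J_a&\text{if only $a$ heads rules},\\
\neg J_{\neg a}&\text{if only $\neg a$ heads rules},\\
[0,1]&\text{otherwise}.
\end{cases}
\end{equation}
Its consistent solutions are the \textbf{supported models}. Every answer set is a supported model. Throughout, $P$ has at least one contested atom.

\subsection{Founded programs}

The upper endpoint of $\naf l$ equals that of $\bar l$. This suggests the following variant of the notion of unfounded set \cite{VRS}.

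\textbf{Definition 1:} Read each $\naf l$ as $\bar l$. The \emph{founded literals} form the least set containing

i. every literal that heads no rule, and

ii. the head of every rule whose body consists of founded literals and constants other than $[0,0]$.

The program is \textbf{founded} if, for each contested atom $a$, at least one of $a$ and $\neg a$ is founded.

Clause (i) reflects the fact that in UnASP a literal without rules is not false by default. Foundedness does not restrict the number of cycles or aggregations. It only excludes conflicts in which neither side has a non-circular derivation.

\textbf{Example 1:} The program $\{a\leftarrow b;\ \neg a\leftarrow c;\ b\leftarrow b,\naf a;\ c\leftarrow c\}$ is not founded. It becomes founded when a rule with empty body is added for $c$. The running Example 6 of \cite{PRS} is founded.

\section{Nonmonotonic Iteration:}

\subsection{Runs and decisions}

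An \textbf{assumption set} is a nonempty set $A$ of atoms that meets every cycle of the dependency graph. It need not be minimal. One step of NMI starts from a state $x\in\T^A$. It reads all body occurrences of atoms of $A$ from $x$, evaluates the equations (\ref{eq:tr}) in a fixed topological order, and returns the new values of the atoms of $A$.

Let $a_1,\dots,a_s$ be the contested atoms in order of evaluation. The \textbf{decision} of a step is the vector $\sigma\in\{\pm1\}^s$ with $\sigma_j=+1$ if $J_{a_j}$ is kept and $\sigma_j=-1$ otherwise. Forcing the decision $\sigma$, whatever the widths are, gives a polynomial map $f_\sigma(\lambda,x)$, called a \textbf{branch}. The same forced evaluation gives polynomial \textbf{guards}
\[
g_{\sigma,j}(\lambda,x)=\sigma_j\big(\wid(J_{\neg a_j})-\wid(J_{a_j})\big),\qquad 1\le j\le s .
\]
A decision is allowed when all its guards are nonnegative. A \textbf{run} is an infinite sequence of allowed steps from any initial state, so ties may be broken arbitrarily. It \textbf{converges} if its states do. The \textbf{standard iteration} of \cite{PRS} is a run from the state in which every atom of $A$ is $[0,1]$, stopped if it signals inconsistency.

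\textbf{Definition 2:} Let $\kappa_r$ be the product of the upper endpoints of the constants in the body of $r$, and let $n_{rb}$ be the number of occurrences of the atom $b$ in that body. The weights satisfy the \textbf{gain condition} if there are numbers $v_b>0$ such that, for every atom $a$ and each $l\in\{a,\neg a\}$,
\[
\sum_{r:\ \mathrm{head}(r)=l}\alpha_{r,2}\,\kappa_r\sum_b n_{rb}\,v_b<v_a .
\]

\subsection{Mathematical model of the iteration}

All norms are maximum norms. For a word $w=\sigma_0\cdots\sigma_{n-1}$, the map $f_w(\lambda,\cdot)$ applies $f_{\sigma_0}(\lambda,\cdot)$ first and $f_{\sigma_{n-1}}(\lambda,\cdot)$ last. A parameter $\lambda$ is \textbf{contractive} if, for some $n$, every $f_w(\lambda,\cdot)$ with $|w|=n$ has Lipschitz constant less than $1$.

\textbf{Definition 3:} Let $U\subset\mathbb R^m$ be open and connected, with $m\ge1$. Let $X\subset\mathbb R^d$ be a compact convex polytope with nonempty interior, scaled to have diameter at most $1$. Let $\Sigma$ be a finite alphabet with at least two letters. An \textbf{analytic switching family} consists of branches $f_\sigma:U\times X\to X$ and real guards $g_{\sigma,1},\dots,g_{\sigma,s}$ for $\sigma\in\Sigma$, all real-analytic on a neighbourhood of $U\times X$. With $\gamma_\sigma=\min_jg_{\sigma,j}$, it is required that

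(S1) $\max_\sigma\gamma_\sigma\ge0$;

(S2) $\gamma_\sigma+\gamma_\tau\le0$ whenever $\sigma\ne\tau$;

(S3) every $\lambda\in U$ is contractive.

A \emph{run} at $\lambda$ is a sequence $(x_n,\sigma_n)_{n\ge0}$ with $\gamma_{\sigma_n}(\lambda,x_n)\ge0$ and $x_{n+1}=f_{\sigma_n}(\lambda,x_n)$. The number $\gamma_{\sigma_n}(\lambda,x_n)$ is the \textbf{margin} of step $n$, and margin zero is a \emph{tie}. A \textbf{$\lambda$-word} is a finite initial segment of the decisions of a run at $\lambda$.

Conditions (S1) and (S2) hold whenever the branch is selected by successive sign tests. By (S1), every finite sequence of allowed steps extends to a run. Tails of runs are runs, so factors of $\lambda$-words are $\lambda$-words.

\textbf{Lemma 1}

Fix a program $P$ and an assumption set. The contractive weights form an open subset of $W$. One of its connected components, denoted $U_P$, contains all weights that satisfy the gain condition. On $U_P$, NMI is an analytic switching family.

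\textbf{Proof:} See the Appendix.

\textbf{Definition 4:} A parameter $\lambda$ is \textbf{regular} if there is an $n$ such that no run at $\lambda$ has a tie at step $n$, and hence none at any later step. The set of irregular parameters is denoted $E$.

\textbf{Definition 5:} A \textbf{past} is a left-infinite word $\omega=\cdots\sigma_{-2}\sigma_{-1}\sigma_0$. Put
\[
\pi(\lambda,\omega)=\lim_{n\to\infty}f_{\sigma_{-n}\cdots\sigma_{-1}}(\lambda,x),
\qquad h_{\omega,j}(\lambda)=g_{\sigma_0,j}(\lambda,\pi(\lambda,\omega)).
\]
By (S3) the limit exists and does not depend on $x$. A past is \emph{admissible} at $\lambda$ if all its finite final segments are $\lambda$-words. It is \emph{degenerate} if some $h_{\omega,j}$ vanishes identically on $U$. A parameter has a \textbf{persistent tie} if some degenerate past is admissible at it. The set of such parameters is denoted $E_0$.

Pasts carry the product topology, in which they form a compact space.

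\textbf{Lemma 2}

Consider an analytic switching family and a point $\lambda_*\in U$. For every sufficiently small closed cube $B$ centred at $\lambda_*$, the following hold.

i. There are $C_0\ge1$ and $0<\rho<1$ such that, for all words $w$ and all $(\lambda,x),(\lambda',x')\in B\times X$,
\begin{equation}\label{eq:lip}
|f_w(\lambda,x)-f_w(\lambda',x')|\le C_0\big(\rho^{|w|}|x-x'|+|\lambda-\lambda'|\big).
\end{equation}
The same bound holds for $g_{\sigma,j}(\lambda,f_w(\lambda,x))$ and for $\gamma_\sigma(\lambda,f_w(\lambda,x))$.

ii. The functions $h_{\omega,j}$ extend to bounded holomorphic functions on the open complex polydisc $B^*$ with centre $\lambda_*$ and twice the radius of $B$. They depend continuously on $\omega$ in the supremum norm on $B^*$.

Moreover, $E$ and $E_0$ are closed in $U$, and $E_0\subset E$.

\textbf{Proof:} See the Appendix.

\section{Conditions for convergence:}

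\subsection{Regular parameters}

\textbf{Definition 6:} An integer $n\ge1$ is a \textbf{certificate} for $\lambda$ if no run at $\lambda$ has a tie at step $n$, and every $\lambda$-word of length $n$ extends in exactly one way to a $\lambda$-word of length $n+1$. The corresponding \textbf{decision graph} has the $\lambda$-words of length $n$ as vertices. The unique edge leaving $\sigma_0\cdots\sigma_{n-1}$ goes to $\sigma_1\cdots\sigma_n$, where $\sigma_n$ is the extension. Let $T(\lambda)$ be the least number of vertices in a decision graph for $\lambda$, with $T(\lambda)=\infty$ if there is none.

The first theorem is a form of the known principle that an attractor lying away from the discontinuities is periodic \cite{CGMU}.

\textbf{Theorem 1}

In an analytic switching family, $\lambda$ is regular iff it has a certificate. In that case:

i. The cycles of length $p$ in the decision graph correspond bijectively to the periodic orbits of least period $p$. These orbits have no ties and are attracting.

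ii. Every run approaches one of these orbits exponentially fast. Its decisions are eventually periodic, with preperiod plus period at most $T(\lambda)$.

iii. A run converges iff the cycle that it enters is a loop, that is, has length one.

\textbf{Proof:} See the Appendix.

\subsection{The size of the exceptional set}

The difficulty is to show that regular parameters are typical. Three lemmas lead to this. In all of them $B$ is a cube as in Lemma 2.

\textbf{Lemma 3}

Let $\mathcal H$ be a set of bounded holomorphic functions on $B^*$, real on $B$. Suppose that $\mathcal H$ is compact in the supremum norm and does not contain the zero function. Then there are $C>0$ and $0<a\le1$ with the following property. For $h\in\mathcal H$ and $0<\delta\le\frac12$, the set $\{\lambda\in B:|h(\lambda)|\le\delta\}$ has volume at most $C\delta^a$, and is covered by at most $C(\log\frac1\delta)^m\delta^{-a(m-1)}$ cubes of side $\delta^a$.

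\textbf{Proof:} See the Appendix.

\textbf{Lemma 4 (Small margins are rare)}

Suppose $B\cap E_0=\emptyset$, and let $\varepsilon>0$. There are an integer $L\ge1$, constants $0<c_1\le1\le b$, and a bounded holomorphic function $\Delta\not\equiv0$ on $B^*$, real on $B$, with the following property. In every run at every $\lambda\in B$, fewer than $\varepsilon L$ of any $L$ consecutive steps have margin less than $c_1|\Delta(\lambda)|^b$.

\textbf{Proof:} See the Appendix.

\textbf{Lemma 5}

In the setting of Lemma 4, put $B_r=\{\lambda\in B:|\Delta(\lambda)|\ge r\}$ and $\beta=b(m+d)$. There is a constant $C$ such that, for all $0<r\le1$ and all $n$, at most $Cr^{-\beta}|\Sigma|^{\varepsilon n}$ words of length $n$ are $\lambda$-words for some $\lambda\in B_r$.

\textbf{Proof:} See the Appendix.

\textbf{Theorem 2}

For every analytic switching family with $m$ parameters:

i. The set $E\setminus E_0$ has packing dimension, and hence Hausdorff dimension, at most $m-1$. Outside this set, a parameter is regular iff it has no persistent tie.

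ii. For every compact $K\subset U\setminus E_0$, the set $E\cap K$ has upper box dimension less than $m$, and there are $C,c>0$ such that
\[
\vol\{\lambda\in K:T(\lambda)>t\}\le Ct^{-c}\qquad\text{for all }t\ge1 .
\]

\textbf{Proof:} See the Appendix.

To show that $E_0$ is empty, it is enough to find, for each $\omega$ and $j$, one parameter at which $h_{\omega,j}\ne0$. That parameter may be far from the ones of interest. For a founded program it is found by weakening one side of a conflict.

\subsection{Founded programs}

\textbf{Theorem 3}

Let $P$ be a founded program, with any assumption set. Then no weight vector in $U_P$ has a persistent tie. Consequently:

i. All weights in $U_P$ are regular, except for a relatively closed set of packing dimension at most $m-1$. In particular, almost all weights that satisfy the gain condition are regular. The bounds of Theorem 2(ii) hold on every compact subset of $U_P$.

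ii. For regular weights, every run converges iff every cycle of the decision graph is a loop. The loops correspond bijectively to the supported models, so every answer set is represented by a loop.

iii. There is an algorithm that takes $P$, the assumption set and rational weights in $U_P$, and halts iff the weights are regular. When it halts, it decides whether the standard iteration converges and whether all runs converge.

\textbf{Proof:} See the Appendix.

\textbf{Note:} 1. The box dimension bound makes (iii) meaningful at finite precision. In a fixed closed cube inside $U_P$, the fraction of weight vectors with $D$ decimal digits on which the algorithm fails to halt is exponentially small in $D$.

2. The limit of a convergent run at regular weights is a supported model. It is not claimed to be $k$-minimal.

\textbf{Example 2:} Some exceptional set is needed. Consider the founded program
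\[
a\stackrel{1/10}{\longleftarrow}[0,1],\qquad
\neg a\stackrel{u}{\longleftarrow}y,[0,1],\qquad
y\stackrel{1/2}{\longleftarrow}y,[0,1],\qquad
y\stackrel{1/2}{\longleftarrow}a,[0,1],
\]
with assumption set $\{y\}$. Only the upper endpoints of the weights matter, and only they are shown. The gain condition holds with $v_y=1$ and $u<v_a<1$. With $\theta=1/(10u)$, the upper endpoint of $y$ evolves by
\[
y\mapsto \tfrac12+\tfrac14y\quad(y<\theta),\qquad\qquad
y\mapsto \tfrac1{20}+\tfrac{19}{40}y\quad(y>\theta).
\]
At $\theta=\frac23$ a fixed point has a tie. This happens along a hypersurface of weights, so the dimension $m-1$ is attained.

For $\frac12\le\theta<\frac23$ the map is, on an absorbing interval, an injective circle map with a gap. By the classical theory of such maps \cite{Ke}, its rotation number varies continuously with $\theta$. It equals $\frac12$ at $\theta=\frac12$ and tends to $0$ as $\theta\to\frac23$, so it is irrational for uncountably many $u$. For those weights there is no periodic orbit, and no run converges.

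\subsection{Programs that are not founded}

When neither side of a conflict is founded, both widths may tend to zero. The operator $\otimes_k$ still compares them, and their rates of decay can hold an unbounded amount of information.

\textbf{Theorem 4}

Given a two-counter machine $M$ and a rational $0<\eta<1$, one can compute a program with strongly connected dependency graph, and an assumption set of minimum size, such that:

i. Every $\lambda\in W$ satisfies the gain condition.

ii. For every $\lambda\in W$ with all $\alpha_{r,2}\ge\eta$, the standard iteration never meets a tie. It converges to a supported model if $M$ halts from empty counters, and it does not converge otherwise.

\textbf{Proof:} See the Appendix.

Halting of two-counter machines is undecidable \cite{Mi}. Hence convergence is undecidable under the gain condition, even on instances whose answer is unchanged by all small perturbations of the weights. The number of rules does not depend on $\eta$, so the weights in (ii) can be made to fill an arbitrarily large fraction of $W$. Also, the decisions record the instructions executed by $M$. If these are not eventually periodic, all those weights are irregular, so Theorem 3(i) fails without foundedness.

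\section{Application:}

The hypotheses of Theorem 3 are easy to check for a rule base. Foundedness is a Horn closure computation, and for given weights the gain condition is a system of linear inequalities in the $v_b$. Any program can be made founded by adding, for each contested atom, a rule with empty body and arbitrarily small weight. This does not affect the gain condition. Thus weak prior evidence, with generic weights, rules out the behaviour of Theorem 4.

Theorem 2 also applies to damped decision rules in which the switching surfaces are fixed and only the damping factor can be tuned.

\textbf{Corollary:} Let $\varphi_\sigma:X\to X$ be real-analytic near $X$ and nonexpansive, and let $z_\sigma\in X$. Take analytic guards that do not depend on $\lambda$, satisfy (S1) and (S2), and vanish at none of the points $z_\tau$. Then for the branches
\[
f_\sigma(\lambda,x)=(1-\lambda)z_\sigma+\lambda\varphi_\sigma(x),\qquad 0<\lambda<1,
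\]
all $\lambda$ outside a relatively closed set of packing dimension zero are regular.

\textbf{Proof:} See the Appendix.

Transversality of the functions $h_{\omega,j}$ can fail even here. Suppose that each $\varphi_\sigma$ is the identity and that a linear guard takes the values $\pm1,\pm2$ at the points $z_\tau$. Then one of these functions is $(1-\lambda)(1-\lambda-\lambda^2)^2/(1-\lambda^5)$, which has a double zero in $(0,1)$.

\section{Conclusion:}

Under the gain condition, the convergence question of \cite{PRS} has two different answers. For founded programs and almost all weights, a finite graph gives a necessary and sufficient condition. For arbitrary programs, convergence is undecidable, and perturbing the weights does not help. The first answer rests on a theorem about analytic piecewise contractions that needs no transversality. Theorem 3 does not cover weights outside $U_P$, including those on the boundary of $W$. The constants in the tail bound come from compactness and Noetherian arguments, and their dependence on the size of the program is left open.

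\section{Appendix:}

The following published results are used.

(F1) The ring of germs of real-analytic functions along a compact semianalytic subset of $\mathbb R^N$ is Noetherian \cite{Fr}. For programs, Hilbert's basis theorem can be used instead.

(F2) Let $\phi,\psi$ be continuous subanalytic functions on a compact subanalytic set, with $\phi^{-1}(0)\subset\psi^{-1}(0)$. Then $|\phi|\ge c|\psi|^b$ for some $c,b>0$. This is the \L ojasiewicz inequality \cite{BM}.

(F3) If a smooth real function $u$ on an interval satisfies $|u^{(q)}|\ge c>0$, with $q\ge1$, then $\{|u|\le\delta\}$ has measure at most $C_q(\delta/c)^{1/q}$ \cite{CCW}.

(F4) Let $p$ be a nonzero real polynomial in $m$ variables, of degree at most $D$, where $D\ge1$. For $0<e\le1$, the points of a fixed ball that lie within distance $e$ of the zero set of $p$ have volume at most $CD^me$. Here $C$ depends only on $m$ and the ball \cite{Wo}.

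The letters $C$ and $c$ denote positive constants that may change from line to line.

\medskip
$\bullet$ \textbf{Proof of Lemma 1:} The set $\T^A$ is a convex polytope with nonempty interior. So the Lipschitz constant of $f_w(\lambda,\cdot)$ is the maximum of $\|D_xf_w\|$ on it. This is continuous in $\lambda$, which proves openness.

The operators $\neg$ and $\mathit{not}$ are $1$-Lipschitz, and $\wedge,\vee$ are $1$-Lipschitz in each argument. Conjunction with a constant multiplies distances by at most its upper endpoint. Suppose the gain condition holds, and choose $\theta<1$ such that it still holds with $\theta v_a$ on the right. Let $|x_b-x'_b|\le Dv_b$ for all $b\in A$, and force the same decision at $x$ and $x'$. By induction along the order of evaluation, the two computed values of each atom $a$ differ by at most $\theta Dv_a$. So all branches are $\theta$-contractions in one weighted norm, and $\lambda$ is contractive.

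If $\lambda$ satisfies the gain condition, so does $t\lambda$ for $0<t\le1$. All points of $W$ with small enough coordinates satisfy it, and they form a convex set. Hence the weights satisfying the gain condition form a connected set.

The widths in $g_{\sigma,j}$ depend on $\sigma$ only through $\sigma_1,\dots,\sigma_{j-1}$. Choosing the signs one after another gives (S1). If $j$ is the first place at which $\sigma$ and $\tau$ differ, then $g_{\sigma,j}=-g_{\tau,j}$, which gives (S2). (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Lemma 2:} By (S3) there are $N$ and $0<\theta<1$ with $\|D_xf_w(\lambda_*,x)\|<\theta$ for all $x\in X$ and $|w|=N$. Let $X_e$ be the closed $e$-neighbourhood of $X$ in $\mathbb C^d$, which is convex. For small $e$, these finitely many maps and the guards are holomorphic near $\{|\lambda-\lambda_*|\le e\}\times X_e$. On that set they satisfy $\|D_xf_w\|\le\theta$ and $\|D_\lambda f_w\|\le M$, for some $M\ge1$.

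Let $\lambda$ be complex with $|\lambda-\lambda_*|\le R=(1-\theta)e/M$. If $z\in X_e$ is within $e$ of $x\in X$, then
\[
|f_w(\lambda,z)-f_w(\lambda_*,x)|\le\theta e+MR=e .
\]
So $f_w(\lambda,\cdot)$ is a $\theta$-contraction of $X_e$ into itself. Take $B\subset U$ of radius at most $R/2$. Along multiples of $N$, the limit defining $\pi(\lambda,\omega)$ converges uniformly in $\lambda\in B^*$ and in $\omega$. Each approximant is holomorphic and depends on finitely many letters of $\omega$. This proves (ii).

For (i), cut a word into blocks of length $N$ and a shorter remainder. Each block multiplies the distance between two states by at most $\theta$ and adds at most $M|\lambda-\lambda'|$. The finitely many remainders and guards are Lipschitz on $B\times X$. Summing a geometric series gives (\ref{eq:lip}) with $\rho=\theta^{1/N}$.

Since $X$ is compact, the parameters having a run with a tie at step $n$ form a closed set. The intersection of these sets is $E$. Likewise, for each word $w$, the set of $\lambda$ for which $w$ is a $\lambda$-word is closed. So admissibility is a closed condition on $(\lambda,\omega)$. By (ii), each $h_{\omega,j}$ is analytic on the connected set $U$, so it vanishes on $U$ iff it vanishes on $B$. By (ii) again, the degenerate pasts form a compact set. Hence $E_0$ is closed.

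Finally, let $\omega$ be admissible at $\lambda$, and put $x_{-i}=\pi(\lambda,\cdots\sigma_{-i-1}\sigma_{-i})$. Passing to the limit in runs that realize longer and longer final segments of $\omega$ gives $\gamma_{\sigma_{-i}}(\lambda,x_{-i})\ge0$ for every $i$. If $\omega$ is degenerate, the run that starts at $x_{-n}$ and follows $\omega$ has a tie at step $n$. This holds for every $n$, so $E_0\subset E$. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 1:} Take a cube $B$ containing $\lambda$ as in Lemma 2. Let $\mu_n(\lambda)$ be the least margin at step $n$ over all runs at $\lambda$. It is attained by compactness. It is nondecreasing in $n$, because tails of runs are runs. For $n\ge1$,
\begin{equation}\label{eq:cert}
\mu_n(\lambda)>C_0\rho^n\quad\Longrightarrow\quad n\text{ is a certificate for }\lambda .
\end{equation}
Indeed, let $(x_i,\sigma_i)$ and $(x'_i,\sigma'_i)$ be runs with the same first $n$ decisions. By Lemma 2(i), $\gamma_{\sigma_n}(\lambda,x'_n)\ge\mu_n(\lambda)-C_0\rho^n>0$. Then (S2) forces $\sigma'_n=\sigma_n$.

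If $\lambda$ is regular, some $\mu_n(\lambda)$ is positive, so (\ref{eq:cert}) applies for all large $n$. Conversely, a certificate implies regularity by definition.

Let $n$ be a certificate. The successive windows of $n$ decisions in any run follow the edges of the decision graph. This gives the bound on preperiod plus period. Every cycle is followed by some run, since every vertex begins a run. Let $w$ be the word of length $p$ read along a cycle of length $p$. Once a run is on the cycle, its states at intervals of $p$ steps converge exponentially to the unique fixed point of $f_w(\lambda,\cdot)$. The inequalities defining a run are closed, so the limiting periodic sequence is itself a run.

This periodic run has no tie, since a tie would recur after step $n$. By (S2), the decision at each of its states is unique. Hence the states and the decisions have the same least period, namely $p$, and different cycles give different orbits. Every periodic orbit arises in this way, because it approaches one of these orbits. By Lemma 2(i), nearby initial states make the same decisions forever, so the orbit is attracting. This proves (i) and (ii), and (iii) follows. (\textbf{Q.E.D})

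\medskip
$\bullet$ \textbf{Proof of Lemma 3:} It is enough to treat small $\delta$. Let $h_0\in\mathcal H$ and $\lambda_0\in B$. Since $h_0\not\equiv0$, there are a real direction $v$ and an order $q\ge0$ with $\partial_v^qh_0(\lambda_0)\ne0$. By Cauchy's estimates, $|\partial_v^qh|\ge c$ on a real ball around $\lambda_0$, for all $h\in\mathcal H$ near $h_0$. If $q=0$, the sublevel set misses that ball for small $\delta$. If $q\ge1$, then (F3) and Fubini's theorem bound its volume in the ball by $C\delta^{1/q}$. Finitely many such neighbourhoods cover $\mathcal H\times B$. This gives the volume bound, with some $0<a\le1$.

The functions in $\mathcal H$ are uniformly bounded on $B^*$. Hence the Taylor polynomial $p$ of $h$ at $\lambda_*$, of some degree $D=O(\log\frac1\delta)$, satisfies $|h-p|\le\delta$ on $B$. The set $S=\{\lambda\in B:|p(\lambda)|\le2\delta\}$ contains the sublevel set. It lies in $\{|h|\le3\delta\}$, so $\vol S\le C\delta^a$.

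Divide $B$ into equal cubes of side between $\delta^a/2$ and $\delta^a$. At most $C\delta^{-a(m-1)}$ of them lie inside $S$. Any other cube that meets $S$ contains a zero of $p^2-4\delta^2$. This polynomial is nonzero for small $\delta$, because $\max_B|h|$ has a positive lower bound on $\mathcal H$. By (F4), there are at most $CD^m\delta^{-a(m-1)}$ such cubes. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Lemma 4:} Call a word a \emph{$B$-word} if it is a $\lambda$-word for some $\lambda\in B$.

\textbf{Claim 1:} There is $k\ge1$ such that the compact set $\Omega$ of pasts whose last $k+1$ letters form a $B$-word contains no degenerate past.

\textbf{Proof of Claim 1:} For each $k$, consider the pairs $(\lambda,\omega)$ such that $\lambda\in B$, $\omega$ is degenerate, and the last $k+1$ letters of $\omega$ form a $\lambda$-word. These sets are compact and decrease with $k$. Their intersection is empty, because $B\cap E_0=\emptyset$. So one of them is empty.

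Fix this $k$, which does not depend on $\varepsilon$. A \emph{marked word} is a finite or infinite sequence $u=(\sigma_0,j_0)(\sigma_1,j_1)\cdots$ with $\sigma_i\in\Sigma$ and $0\le j_i\le s$. Position $i$ is \emph{marked} if $j_i\ne0$. Put
\[
Z(u)=\big\{(\lambda,x)\in B\times X:\ g_{\sigma_i,j_i}\big(\lambda,f_{\sigma_0\cdots\sigma_{i-1}}(\lambda,x)\big)=0\text{ for all marked }i\big\}.
\]
Write $F_w(\lambda,x)=(\lambda,f_w(\lambda,x))$. A finite marked word $u$ is \emph{forcing} if position $0$ is marked and, for some $p$ with $k\le p<|u|$,
\[
\sigma_p=\sigma_0\qquad\text{and}\qquad F_{\sigma_0\cdots\sigma_{p-1}}(Z(u))\subset Z(u).
\]

\textbf{Claim 2:} There is $L\ge1$ such that every marked word of length $L$ with at least $\varepsilon L$ marks has a forcing factor.

\textbf{Proof of Claim 2:} Suppose that there is a counterexample $u_L$ for every $L$. Extend it arbitrarily to an infinite marked word $\xi_L$. Let $S$ be the shift, and let $\nu_L$ be the average of the point masses at $S^i\xi_L$ for $0\le i<L$. Let $\nu$ be a weak limit of a subsequence. It is a shift-invariant probability measure, and it gives mass at least $\varepsilon$ to the words whose position $0$ is marked. The cylinder of a forcing word $u$ has $\nu_L$-mass at most $|u|/L$, and so has $\nu$-mass zero. Therefore $\nu$-almost no word has a forcing prefix.

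By (F1), for each infinite $\xi$ the ideals generated by the equations of its prefixes stabilize. So $Z(\xi)=Z(u)$ for every sufficiently long prefix $u$ of $\xi$. It follows that $\xi\mapsto Z(\xi)$ takes only countably many values, and that its level sets are Borel. Hence there are a set $V$ and a pair $(\sigma,j)$ with $j\ne0$ such that
\[
Y=\{\xi:\ Z(\xi)=V\text{ and $\xi$ begins with }(\sigma,j)\}
\]
has positive measure. By Poincar\'e recurrence, almost every $\xi\in Y$ has $S^p\xi\in Y$ for some $p\ge k$. For such a word, the definition of $Z$ gives
\[
F_{\sigma_0\cdots\sigma_{p-1}}(V)=F_{\sigma_0\cdots\sigma_{p-1}}(Z(\xi))\subset Z(S^p\xi)=V .
\]
So every sufficiently long prefix of $\xi$ is forcing. This is a contradiction.

Now consider the finitely many pasts in $\Omega$ of the form $\cdots www\sigma$, where $1\le|w|<L$ and $\sigma$ is the first letter of $w$. Let $\Delta$ be the product of the functions $h_{\omega,j}$ over these pasts and all $j$. An empty product is $1$. By Claim 1, $\Delta\not\equiv0$.

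\textbf{Claim 3:} Let $u$ be a marked word of length $L$ with at least $\varepsilon L$ marks, whose letters form a $B$-word. Then $\Delta(\lambda)=0$ for all $(\lambda,x)\in Z(u)$.

\textbf{Proof of Claim 3:} Let $u'=(\sigma_0,j_0)(\sigma_1,j_1)\cdots$ be a forcing factor of $u$. Take $p$ as in the definition, and put $w=\sigma_0\cdots\sigma_{p-1}$. Applying the letters of $u$ that precede $u'$ sends $(\lambda,x)$ to a point $(\lambda,x')\in Z(u')$. The set $Z(u')$ is closed and invariant under $F_w$. So it contains the limit of $F_w^i(\lambda,x')$, which is $(\lambda,\pi(\lambda,\omega))$ for $\omega=\cdots ww\sigma_0$. Since position $0$ is marked, $h_{\omega,j_0}(\lambda)=0$. The word $w\sigma_0=\sigma_0\cdots\sigma_p$ is a $B$-word of length at least $k+1$, so $\omega\in\Omega$. Thus $h_{\omega,j_0}$ is a factor of $\Delta$.

For each $u$ as in Claim 3, let $\phi_u(\lambda,x)$ be the largest absolute value of the functions defining $Z(u)$. By Claim 3 and (F2),
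\[
\phi_u(\lambda,x)\ge c_1|\Delta(\lambda)|^b\qquad\text{on }B\times X .
\]
There are finitely many $u$ and $\Delta$ is bounded, so the same constants $c_1\le1\le b$ serve for all of them.

Suppose that at least $\varepsilon L$ of some $L$ consecutive steps of a run at $\lambda\in B$ have margin less than $c_1|\Delta(\lambda)|^b$. At each of those steps, mark a guard that attains the margin. This gives a word $u$ as in Claim 3. At the first state $x$ of the block, $\phi_u(\lambda,x)<c_1|\Delta(\lambda)|^b$, which is impossible. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Lemma 5:} Put $\delta=c_1r^b$. Divide $B_r\times X$ into at most $Cr^{-\beta}$ cells of diameter at most $\delta/(3C_0)$. Fix a cell. The words of length at most $n$ produced by runs with $(\lambda,x_0)$ in that cell form a tree.

Follow one such run $(x_i,\sigma_i)$, at the parameter $\lambda$. Suppose the tree branches at the vertex $\sigma_0\cdots\sigma_{i-1}$. Then another run from the cell, with parameter $\lambda'$ and states $x'_0,x'_1,\dots$, has the same first $i$ decisions and then takes some $\tau\ne\sigma_i$. By (S2), $\gamma_{\sigma_i}(\lambda',x'_i)\le0$. By Lemma 2(i), $\gamma_{\sigma_i}(\lambda,x_i)\le2\delta/3<c_1|\Delta(\lambda)|^b$.

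By Lemma 4, each path from the root to a leaf therefore has at most $\varepsilon(n+L)$ branching vertices. So the tree has at most $|\Sigma|^{\varepsilon(n+L)}$ leaves. Summing over the cells gives the bound. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 2:} Since $E_0$ is closed, $U\setminus E_0$ is covered by countably many cubes $B$ as in Lemma 2 that miss $E_0$. Finitely many suffice for $K$. Packing dimension is countably stable and is at most upper box dimension. So it is enough to work in one such cube.

Take $k$ and $\Omega$ from Claim 1. By Lemma 2(ii), Lemma 3 applies to
\[
\mathcal H=\{h_{\omega,j}:\omega\in\Omega,\ 1\le j\le s\}.
\]
Let $a$ be the exponent it gives. This exponent is fixed before $\varepsilon$ is chosen. With $\mu_n$ as in the proof of Theorem 1, put
\[
D_n=\{\lambda\in B:\mu_n(\lambda)\le C_0\rho^n\},\qquad
\delta_n=2C_0\rho^n,\qquad e_n=\delta_n^a .
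\]
Then $E\cap B\subset D_n$ for every $n$. By (\ref{eq:cert}), $T(\lambda)\le|\Sigma|^n$ for $\lambda\in B\setminus D_n$ and $n\ge1$.

Let $\zeta>0$, and choose $\varepsilon>0$ with $|\Sigma|^\varepsilon\le\rho^{-a\zeta}$. Apply Lemmas 4 and 5 with this $\varepsilon$. Let $n\ge k$ be large enough that $\delta_n\le\frac12$, and let $\lambda\in D_n\cap B_r$. Some run at $\lambda$ has $0\le g_{\sigma_n,j}(\lambda,x_n)\le C_0\rho^n$ for some $j$. Extend $\sigma_0\cdots\sigma_n$ to a past $\omega$ by repeating a fixed letter on the left. Then $\omega\in\Omega$, and $\pi(\lambda,\omega)=f_{\sigma_0\cdots\sigma_{n-1}}(\lambda,x')$ for some $x'\in X$. Lemma 2(i) gives $|h_{\omega,j}(\lambda)|\le\delta_n$.

By Lemma 5, at most $Cr^{-\beta}e_n^{-\zeta}$ pairs $(\omega,j)$ arise in this way. By Lemma 3, each of their sublevel sets is covered by at most $Cn^me_n^{-(m-1)}$ cubes of side $e_n$. Also $n^m\le Ce_n^{-\zeta}$. Hence
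\begin{equation}\label{eq:cover}
D_n\cap B_r\ \text{ is covered by at most }\ Cr^{-\beta}e_n^{-(m-1)-2\zeta}\ \text{ cubes of side }e_n,
\end{equation}
where $C$ does not depend on $r$ or $n$.

(i) The scales $e_n$ form a geometric sequence. So for fixed $r$, (\ref{eq:cover}) shows that $E\cap B_r$ has upper box dimension at most $m-1+2\zeta$. By Lemma 3 applied to $\{\Delta\}$, the zero set of $\Delta$ in $B$ has upper box dimension at most $m-1$. This zero set and the sets $B_{1/i}$, $i\ge1$, cover $B$. Therefore $E\cap B$ has packing dimension at most $m-1+2\zeta$. Let $\zeta\to0$. The second assertion follows because $E_0\subset E$.

(ii) Take $\zeta=\frac14$ and $r=e_n^{1/(4\beta)}$. The bound in (\ref{eq:cover}) becomes $Ce_n^{-m+1/4}$. To cover $B\setminus B_r$, divide $B$ into equal cubes of side between $e_n/2$ and $e_n$. Since $e_n\le r$ and $\Delta$ is Lipschitz on $B$, every cube that meets $\{|\Delta|<r\}$ lies in $\{|\Delta|\le Cr\}$. By Lemma 3, this last set has volume at most $Cr^{a'}$ for some $a'>0$. So at most $Ce_n^{-m+a'/(4\beta)}$ cubes are needed.

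Altogether, for large $n$, the set $D_n$ is covered by at most $Ce_n^{-m+c}$ cubes of side $e_n$, for some $0<c<1$. Thus $E\cap B$ has upper box dimension at most $m-c$, and $\vol D_n\le C\rho^{acn}$. For $n=\lfloor\log t/\log|\Sigma|\rfloor$, the set $\{\lambda\in B:T(\lambda)>t\}$ lies in $D_n$. This gives the tail bound for large $t$. Enlarging $C$ covers the remaining $t$. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of Theorem 3:} It will be shown that no past is degenerate. Fix a past $\omega$ and a contested atom $a_j$.

List the founded literals as $l_1,l_2,\dots$, so that each $l_i$ either heads no rule or is derived by a rule $r_i$ from earlier literals, as in Definition 1. Let $l=l_q$ be the first of $a_j,\neg a_j$ to appear. Then $r_q$ exists, because $a_j$ is contested. None of the rules $r_i$ with $i\le q$ has head $\bar l$.

Fix weights $\lambda=(\alpha_r)$ that satisfy the gain condition. For $0<t\le1$, form $\lambda^t$ by multiplying both endpoints of the weight of every rule with head $\bar l$ by $t$. Then $\lambda^t$ satisfies the gain condition, so it lies in $U_P$. Consider the forced evaluation at $\lambda^t$ along the whole infinite past $\omega$. Every value of an atom read at a step was computed at that step or at the one before.

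It is claimed that, for $i\le q$, the upper endpoint of $l_i$ has a positive lower bound that is independent of $t$ and of the step. Put $c_0=\prod_r(1-\alpha_{r,1})>0$, the product being over all rules. By (\ref{eq:tr}), each computed value of $l_i$ is $[0,1]$, or $\neg J_{\bar l_i}$, or $J_{l_i}$. In the first two cases its upper endpoint is at least $c_0$. In the third case $l_i$ heads a rule, so $r_i$ exists. The upper endpoint is then at least $\alpha_{r_i,2}\kappa_{r_i}$ times a product of upper endpoints of earlier literals. The claim follows by induction on $i$.

In particular, at the last step the body of $r_q$ has upper endpoint at least some $c'>0$ independent of $t$. For each rule $r$ with head $l$, write $y_r=\alpha_r\wedge\mathrm{body}(r)$ at that step. Then
\begin{align*}
\wid(J_l)&=\prod_r(1-y_{r,1})-\prod_r(1-y_{r,2})\\
&\ge(y_{r_q,2}-y_{r_q,1})\prod_{r\ne r_q}(1-y_{r,1})
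\ \ge\ (\alpha_{r_q,2}-\alpha_{r_q,1})\,c'\,c_0>0 .
\end{align*}
On the other hand, $\wid(J_{\bar l})$ is at most $t$ times the number of rules. So $h_{\omega,j}(\lambda^t)\ne0$ for small $t$. Hence $E_0=\emptyset$, and (i) follows from Lemmas 1 and 2 and Theorem 2.

A supported model gives a run with constant state, and is determined by that state. Conversely, a fixed point without ties, together with the values computed from it, solves (\ref{eq:tr}). So (ii) follows from Theorem 1.

For rational weights, the statements ``$w$ is a $\lambda$-word'' and ``some run has a tie at step $n$'' are first-order sentences over the reals with rational coefficients. They are decidable \cite{Ta}. The algorithm tests whether $n=1,2,\dots$ is a certificate. By Theorem 1 it succeeds iff $\lambda$ is regular. It then builds the decision graph and inspects its cycles. It also computes the first $n$ steps of the standard iteration exactly. Either inconsistency is signalled during those steps, or their decisions give a vertex of the graph, and the cycle reached from that vertex decides convergence. This proves (iii). (\textbf{Q.E.D})

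\medskip
$\bullet$ \textbf{Proof of Theorem 4:} First write $M$ as a system of counters $k_1,\dots,k_q$, all initially $0$, with the update
\[
k_i\mapsto k_i+d_i(z),\qquad z=(\min(k_1,1),\dots,\min(k_q,1)).
\]
Here $d_i(z)\in\{-1,0,1\}$, and $d_i(z)\ge0$ when $z_i=0$. To do this, add to the two counters of $M$ one counter with values in $\{0,1\}$ for each instruction. The all-zero pattern activates the first instruction. Let $k_q$ be the counter of the halting instruction, and put $d(z)=0$ whenever $z_q=1$. Let $k_1$ be a further counter that alternates between $0$ and $1$ until halting. Put $k_0=0$ and $d_0=0$, and let
\[
N_i(z)=32\cdot4^{d_i(z)}\in\{8,32,128\},\qquad R=130(q+1).
\]

\textbf{The program.} The atoms are $c_0,\dots,c_q$, $t_1,\dots,t_q$, $p$ and $o$. For an atom $b$, let $\hat b$ abbreviate the two body elements $b,[0,\kappa]$, and let $\hat b^N$ abbreviate $N$ copies of them. Let $Z$ abbreviate $\hat c_0^{128},\dots,\hat c_q^{128}$. For $z\in\{0,1\}^q$, let $t^z$ be the list that contains $t_j$ if $z_j=1$ and $\neg t_j$ if $z_j=0$. The rules, each with its own weight, are
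\begin{align*}
&c_i\leftarrow\hat c_i^{N_i(z)},t^z&&(0\le i\le q,\ z\in\{0,1\}^q),\\
&\neg t_j\leftarrow\hat c_j,Z;\qquad t_j\leftarrow\hat c_0^2,Z;\qquad t_j\leftarrow\hat p^R&&(1\le j\le q),\\
&p\leftarrow\hat t_q;\qquad o\leftarrow\hat t_1;\qquad o\leftarrow\hat o;\qquad c_0\leftarrow o,Z .
\end{align*}
Choose a rational $\kappa>0$ smaller than $\eta^2/4$, than $1/(2^q+1)$, and than the reciprocal of the total number of literal occurrences. Every body contains $[0,\kappa]$, so the gain condition holds with all $v_b=1$. This proves (i).

The dependency graph is strongly connected. Take $A=\{c_0,\dots,c_q,p,o\}$. It has minimum size, because the loops at the $c_i$, the loop at $o$, and the two-atom cycle on $p$ and $t_q$ are disjoint.

\textbf{One step.} Every $J_l$ has lower endpoint $0$, so its width is its upper endpoint. From now on $c_i,p,o,Z$ denote upper endpoints at the current step, and primes denote the next step. Let $u_j^+$ and $u_j^-$ be the upper endpoints of $J_{t_j}$ and $J_{\neg t_j}$. Say that $t_j$ \emph{reports} $1$ if $\neg J_{\neg t_j}$ is kept, and \emph{reports} $0$ otherwise. In the first case $t_j=[1-u_j^-,1]$, and in the second $t_j=[0,u_j^+]$.

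Let $z$ be the reported pattern. Each literal in $t^z$ has upper endpoint $1$. Its complement has upper endpoint $\min(u_j^+,u_j^-)\le Z$. So, apart from the rule for the pattern $z$, each rule for $c_i$ contributes at most $Z\le(\kappa c_i)^{N_i(z)}$. Therefore
\[
\eta(\kappa c_i)^{N_i(z)}\le c_i'\le(2^q+1)(\kappa c_i)^{N_i(z)} .
\]
Put $H=-\log\kappa$ and $y_i=-\log(\kappa c_i)$. Initially $y_i=H$, and
\begin{equation}\label{eq:y}
N_i(z)\,y_i\le y_i'\le N_i(z)\,y_i+2H .
\end{equation}
So at step $n$ one has $y_i\ge8^nH$ and $y_i'\le130y_i$, whatever the reports are. If all earlier reports agree with the counter system, then (\ref{eq:y}) gives, at step $n$,
\begin{equation}\label{eq:code}
y_i=32^n\,4^{k_i}H\,\theta_i,\qquad
1\le\theta_i\le\prod_{n'\ge1}(1+2\cdot8^{-n'})<\tfrac32 .
\end{equation}

\textbf{Correctness of the reports.} Put $Q=\exp(-2y_0)Z$. It is shown by induction that, up to and including the first step with $k_q=1$, the inequality $(\kappa p)^R\le Q$ holds and all reports are correct and free of ties.

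At step $0$ the inequality reads $\kappa^R\le\kappa^{2+128(q+1)}$, which is true. Suppose it holds at the current step, and that all earlier reports were correct. Then
\[
\eta Q\le u_j^+\le2Q,\qquad \eta\exp(-y_j)Z\le u_j^-\le\exp(-y_j)Z .
\]
If $k_j=0$, then (\ref{eq:code}) gives $y_j\le\frac32y_0$. So $u_j^+/u_j^-\le2\kappa^{1/2}/\eta<1$, and $t_j$ reports $0$. If $k_j\ge1$, then $y_j\ge\frac83y_0$. So $u_j^-/u_j^+\le\kappa^{2/3}/\eta<1$, and $t_j$ reports $1$. Finally, if $k_q=0$, then $p'\le\kappa u_q^+\le Q$. Since $y_i'\le130y_i$ for all $i$, this gives $(\kappa p')^R\le Q^{130}\le Q'$. The induction is complete.

\textbf{If $M$ does not halt,} the report of $t_1$ alternates forever. After a report $1$ one has $o'\ge\eta\kappa$. After a report $0$ one has $o'\le\kappa Z+\kappa o$, and $Z\to0$. A limit $o_*$ would satisfy $\eta\kappa\le o_*\le\kappa o_*$, which is impossible. So the iteration does not converge.

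\textbf{If $M$ halts,} then $t_q$ reports $1$ at some step. At any step that follows such a report, $p\ge\eta\kappa\ge\kappa^2$ and every $y_i\ge8H$. Hence, for every $j$,
\[
u_j^+\ge\kappa^{3R+1}>\kappa^{1024(q+1)}\ge Z\ge u_j^- .
\]
So from then on every $t_j$ reports $1$, without a tie. The iteration follows a single contracting branch and converges to its fixed point. In the limit $u_j^-=0$ and $u_j^+\ge\kappa^{3R+1}$. The fixed point therefore has no tie, and it gives a supported model. (\textbf{Q.E.D})

\medskip
$\bullet$ \textbf{Proof of the Corollary:} The branches map the convex set $X$ into itself and are $\lambda$-contractions. So they form an analytic switching family with $m=1$. For any past $\omega$, the point $\pi(\lambda,\omega)$ is within $\lambda$ of $z_{\sigma_{-1}}$. Hence $h_{\omega,j}(\lambda)\to g_{\sigma_0,j}(z_{\sigma_{-1}})\ne0$ as $\lambda\to0$. Thus $E_0=\emptyset$, and the result follows from Lemma 2 and Theorem 2(i). (\textbf{Q.E.D})

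\end{document}
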